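# The Sharp Order of Over-Relaxation in the A-Proximal Point Algorithm for Accretive Inclusions in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper has two aims. (1) We prove linear convergence of the inexact over-relaxed $A$-proximal point algorithm in $q$-uniformly smooth Banach spaces, and in arbitrary Banach spaces ($q=1$), under a pairwise cocoercivity condition, an error bound and explicit parameter bounds. For an accretive mapping whose inverse is globally Lipschitz at $0$ with modulus $u$, every step size $\rho$ is allowed. With $\kappa=1+u/\rho$, the relaxation parameter may then exceed $1$ by a multiple of $\kappa^{-(2-q)/q}$ if $q<2$, and of $(1+\ln\kappa)^{-1/2}$ if $q=2$. (2) We construct spaces and periodic orbits which show that these orders are optimal for accretive mappings. The examples are $m$-accretive for $q=1$ and have finite graphs for $q>1$.

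## 1. Introduction

In Hilbert space, the proximal point algorithm converges linearly when the inverse operator is Lipschitz continuous at $0$ (Rockafellar [1]), and every relaxation parameter $a\in(0,2)$ is admissible (Eckstein and Bertsekas [2]). Leventhal [3] removed uniqueness of the solution, and Tao and Yuan [4] and Gu and Yang [5] found the optimal factors. Recently, Marcavillaca and Roldán [6] and Le et al. [7] proved linear convergence for warped resolvents, again in Hilbert space. In Banach spaces, the unrelaxed method for accretive mappings goes back to Bruck and Reich [8], and Davydov et al. [9] treated reflected resolvents in weighted $\ell_1$ and $\ell_\infty$ norms under step size restrictions. Building on Verma [10] and Lan et al. [11], Pan, Li and Xu [12, Theorem 3.7] stated a linear convergence theorem for the over-relaxed $A$-proximal point algorithm in $q$-uniformly smooth spaces. That theorem assumes bounded iterates, summable errors and a contraction condition. Outside Hilbert space it also needs $\rho/u$ to be large (Remark 3.8).

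In this paper the restriction on $\rho/u$ is removed, and the amount of over-relaxation that remains possible is determined. Put
$$
\phi_q(\kappa)=\kappa^{-(2-q)/q}\quad(1\le q<2),\qquad \phi_2(\kappa)=(1+\ln\kappa)^{-1/2}. \tag{1.1}
$$
For accretive mappings with a global error bound, the exact algorithm converges linearly if $0\le a-1\le c\,\phi_q(1+u/\rho)$, where $c$ depends only on the smoothness of the space. This is a case of Theorem 3.6, which treats the mixed inclusion of [12] with nonunique solutions and nonsummable errors. By Theorem 4.1, the order $\phi_q$ cannot be increased over the class of spaces with smoothness constant $12$, or over all Banach spaces when $q=1$. To our knowledge, this dependence has not been found before.

The proof estimates all distances between nearby iterates at once. Such double-index estimates are due to Crandall and Liggett [13] and Kobayashi [14], and Cominetti et al. [15] used related ones for averaged iterations. We add a term that measures the cost of over-relaxation, and we absorb it with a concave comparison function.

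## 2. Preliminaries

Let $X$ be a real Banach space and $j(x)=\{f\in X^*:\|f\|\le1,\ f(x)=\|x\|\}$. If $X$ is smooth, the generalized duality mapping is $J_q(x)=\|x\|^{q-1}j(x)$. Given $A,F:X\to X$ and a set-valued $M:X\to2^X$, whose values may be empty, we seek $x\in X$ with
$$
0\in F(A(x))+M(x). \tag{2.1}
$$
The solution set is denoted by $\Omega$.

**Definition 2.1.** (i) $M$ is *$\mu$-relaxed accretive with respect to $A$*, where $\mu\ge0$, if for all $v_i\in M(x_i)$ some $f\in j(Ax_1-Ax_2)$ satisfies $f(v_1-v_2)\ge-\mu\|Ax_1-Ax_2\|$. It is *accretive* if this holds with $A=I$ and $\mu=0$, and *$m$-accretive* if also $I+\rho M$ is onto for all $\rho>0$.

(ii) Let $0<\gamma\le1$ and $0\le\sigma<1$. A mapping $G:C\subset X\to X$ is *$(\gamma,\sigma)$-cocoercive* if for all $z,z'\in C$ some $f\in j(Gz-Gz')$ satisfies
$$
\gamma\|Gz-Gz'\|\le(1-\sigma)f(z-z')+\sigma\|z-z'\|. \tag{2.2}
$$

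**Definition 2.2.** Let $\rho>0$, and suppose that $R_\rho=(A+\rho M)^{-1}$ is single-valued on its domain. We put
$$
G=AR_\rho(I-\rho F)\quad\text{on}\quad C=\{z\in A(X):z-\rho Fz\in\operatorname{dom}R_\rho\}.
$$

*Remark 2.3.* In the $(A,\eta)$-accretive framework of [12], $R_\rho$ is Lipschitz continuous on all of $X$ by [11], $\Omega$ is closed, and $A$ is bi-Lipschitz onto its range. Condition (3.2) of [12] implies (2.2) with $\sigma=0$.

**Lemma 2.4** (Xu [16]). *Let $1<q\le2$. A uniformly smooth space $X$ is $q$-uniformly smooth if and only if, for some constant $c_q$,*
$$
\|x+y\|^q\le\|x\|^q+q\langle y,J_q(x)\rangle+c_q\|y\|^q\qquad(x,y\in X). \tag{2.3}
$$

From now on, either $1<q\le2$, (2.3) holds and $L=\max\{4,c_q\}$, or $q=1$, $X$ is arbitrary and $L=2$.

**Lemma 2.5.** *If $x\ne0$ and $f\in j(y)$, then $\|x\|-f(x)\le L\|x-y\|^q\|x\|^{1-q}$.*

*Proof.* We always have $\|x\|-f(x)\le2\|x-y\|$. This settles the cases $q=1$ and $\|x-y\|\ge\|x\|/2$. In the remaining case $\|y\|>\|x\|/2$. By convexity and (2.3),
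$$
q\|y\|^{q-1}(\|x\|-\|y\|)\le\|x\|^q-\|y\|^q\le q\|y\|^{q-1}(f(x)-\|y\|)+c_q\|x-y\|^q .
$$
The claim follows because $2^{q-1}\le q$. ∎

## 3. The Over-Relaxed A-Proximal Point Algorithm

**Definition 3.1.** Let $u\geq0$ and $0<t\le\infty$. We call $(FA+M)^{-1}$ *$(u,t)$-Lipschitz at $0$* if $\Omega\neq\emptyset$ and $\operatorname{dist}(x,\Omega)\le u\|w\|$ whenever $w\in(FA+M)(x)$ and $\|w\|\le t$.

**Lemma 3.2.** (a) *Let $A$ be nonexpansive, $I-\rho F$ be $\ell$-Lipschitz, and $(FA+M)^{-1}$ be $(u,t)$-Lipschitz at $0$. Put $\kappa=1+u\ell/\rho$. Then $G$ fixes each point of $S=A(\Omega)$, and*
$$
\operatorname{dist}(z,S)\le\kappa\|z-Gz\|\qquad(z\in C,\ \ell\|z-Gz\|\le\rho t). \tag{3.1}
$$

(b) *Let $A$ be injective and $M$ be $\mu$-relaxed accretive with respect to $A$, with $\rho\mu<1$. Let $I-\bar\rho F$ be nonexpansive for some $\bar\rho>\rho$. Then $R_\rho$ is single-valued, $G$ is $(1-\rho\mu,\rho/\bar\rho)$-cocoercive, and one may take $\ell=1$. If $F=0$, one may take $\sigma=0$.*

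*Proof.* (a) If $x\in\Omega$, then $Ax-\rho FAx\in(A+\rho M)(x)$, so $G(Ax)=Ax$. For $z\in C$ and $x=R_\rho(z-\rho Fz)$ we have $Ax=Gz$ and
$$
\rho^{-1}\big[(I-\rho F)z-(I-\rho F)Gz\big]\in(FA+M)(x).
$$
Thus $\operatorname{dist}(Gz,S)\le(u\ell/\rho)\|z-Gz\|$, which gives (3.1).

(b) If $p_i\in(A+\rho M)(x_i)$, some $f\in j(Ax_1-Ax_2)$ satisfies $(1-\rho\mu)\|Ax_1-Ax_2\|\le f(p_1-p_2)$. Hence $R_\rho$ is single-valued. For (2.2), take $p_i=(I-\rho F)z_i$ and write $I-\rho F=(1-\sigma)I+\sigma(I-\bar\rho F)$ with $\sigma=\rho/\bar\rho$. ∎

**Algorithm 3.3.** Let $1\le a_n\le a$ and $b\ge0$.

*Step 1.* Choose $x_0\in X$.

*Step 2.* Given $x_n$, find $y_n$ and $x_{n+1}$ such that
$$
\|y_n-G(Ax_n)\|\le b\|y_n-Ax_n\|,\qquad Ax_{n+1}=(1-a_n)Ax_n+a_ny_n. \tag{3.2}
$$

We consider any infinite sequence satisfying (3.2). Such sequences exist from every starting point if $A$ and $A+\rho M$ are onto.

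*Remark 3.4.* The steps $\rho_n\to\rho$ and errors $b_n$ of [12] are covered as follows. Let $G_n$ be defined with $\rho_n$ in place of $\rho$, and let $x=R_{\rho_n}(z-\rho_nFz)$. Then
$$x=R_\rho\big(z-\rho Fz+(\rho/\rho_n-1)(z-G_nz)\big).$$
If $AR_\rho$ is Lipschitz, this gives $\|G_nz-Gz\|=o(1)\|z-G_nz\|$. So a tail of the sequence satisfies (3.2) for any $b>\limsup b_n$.

We use the notation
$$
z_n=Ax_n,\quad v_n=z_n-y_n,\quad z_{ij}=z_i-z_j,\quad d_{ij}=\|z_{ij}\|,\quad\varepsilon=a-1+b .
$$

**Lemma 3.5.** *Let $G$ be $(\gamma,\sigma)$-cocoercive with $a\sigma<1$. For every $\bar z\in C$,*
$$
\|z_{n+1}-\bar z\|\le\gamma^{-1}\|z_n-\bar z\|+\|\bar z-G\bar z\|+\varepsilon\|v_n\|. \tag{3.3}
$$
*Let $i>j\ge1$ and $d_{ij}>0$. Put $\alpha_n=1/a_{n-1}-\sigma$, $\Sigma=\alpha_i+\alpha_j+\sigma$ and $V=\|v_{i-1}\|+\|v_{j-1}\|$. Then*
$$
\begin{aligned}
\Sigma d_{ij}\le{}&\alpha_id_{i-1,j}+\alpha_jd_{i,j-1}+\sigma d_{i-1,j-1}\\
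&+bV+(1-\gamma)(d_{ij}+\varepsilon V)+2L(\varepsilon V)^qd_{ij}^{1-q}.
\end{aligned} \tag{3.4}
$$

*Proof.* Since $z_{n+1}=z_n-a_nv_n=y_n-(a_n-1)v_n$, we have $\|z_{n+1}-Gz_n\|\le\varepsilon\|v_n\|$. By (2.2), $G$ is $\gamma^{-1}$-Lipschitz, and (3.3) follows.

Let $Y=Gz_{i-1}-Gz_{j-1}$, so that $\|z_{ij}-Y\|\le\varepsilon V$. Take $f\in j(Y)$ from (2.2) and apply it to the identity
$$
\alpha_iz_{i-1,j}+\alpha_jz_{i,j-1}-\Sigma z_{ij}=v_{i-1}-v_{j-1}-\sigma z_{i-1,j-1}.
$$
By (3.2) and (2.2), the value on the right is at least
$$
(1-\sigma)f(z_{i-1,j-1})-\|Y\|-bV\ge-(1-\gamma)\|Y\|-\sigma d_{i-1,j-1}-bV .
$$
Lemma 2.5 gives $f(z_{ij})\ge d_{ij}-L(\varepsilon V)^qd_{ij}^{1-q}$. As $\alpha_i,\alpha_j>0$ and $\Sigma\le2$, we obtain (3.4). ∎

**Theorem 3.6.** *Let $X$ be $q$-uniformly smooth with $1<q\le2$, or let $X$ be any Banach space and $q=1$. Let $\{x_n\}$ be generated by Algorithm 3.3, put $\delta=\|Ax_0-G(Ax_0)\|$, and assume the following:*

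(i) *$r\|x-x'\|\le\|Ax-Ax'\|\le\|x-x'\|$ for all $x,x'$, with $r>0$;*

(ii) *$I-\rho F$ is $\ell$-Lipschitz;*

(iii) *$G$ is $(\gamma,\sigma)$-cocoercive and $\omega=1-a\sigma>0$;*

(iv) *$\Omega$ is closed, $(FA+M)^{-1}$ is $(u,t)$-Lipschitz at $0$, and $4\ell\delta\le\rho t$;*

(v) *with $\kappa=1+u\ell/\rho$, $T=7\kappa$ and $\Lambda=1+\int_1^T\theta^{1-q}\,d\theta$,*
$$
150L(a-1+b)^q\Lambda\le\omega,\qquad60Tb\le\omega,\qquad30T^2(1-\gamma)\le\omega. \tag{3.5}
$$

*Then $\{x_n\}$ converges to a solution $x^*$ of (2.1), and for all $n\geq 0$,*
$$
\|x_n-x^*\|\le\frac{160T^2\delta}{r\omega}\,\vartheta^n,\qquad\vartheta=\Big(1+\frac{\omega}{50T^2}\Big)^{-1}. \tag{3.6}
$$

*Proof.* Let $N=\lceil5\kappa\rceil\le6\kappa$. From (3.5) and $T\ge7$ we get
$$
\varepsilon<1/17,\quad b\le1/420,\quad aN\le T,\quad\vartheta^{-N}\le1.01,\quad\gamma^{-N}\le1.01 .
$$
Define $\psi$ on $[0,T]$ by $\psi(0)=0$, $\psi'(0)=1$ and
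$$
-\psi''(\theta)=h(\theta):=\frac1{4T}+\frac{\max\{1,\theta\}^{1-q}}{4\Lambda}.
$$
The function $h$ is nonincreasing and has integral $1/2$, so $\theta/2\le\psi(\theta)\le\theta$. Put $\theta_n=a_0+\dots+a_{n-1}$. We claim that
$$
d_{ij}\le3\delta\vartheta^i\psi(\theta_i-\theta_j)\qquad(j\ge0,\ 0\le i-j\le N). \tag{3.7}
$$

Suppose not, and let $i$ be the first index for which (3.7) fails. Among the admissible $j<i$, choose one that maximizes $K=d_{ij}/\psi(\theta_i-\theta_j)$. Then $K>3\delta\vartheta^i$, and every admissible pair $(i',j')$ with $i'\le i$ satisfies
$$
d_{i'j'}\le K\vartheta^{i'-i}\psi(\theta_{i'}-\theta_{j'}). \tag{3.8}
$$
In particular, $\|v_n\|=d_{n+1,n}/a_n\le1.01K$ for $\max\{0,i-N\}\le n<i$.

*Case 1: $j=0$.* Here $i\le N$, so $\delta<1.01K/3$. Iterating (3.3) with $\bar z=z_0$ gives
$$
d_{i0}\le1.01\,i(\delta+1.01\varepsilon K)<iK/2\le K\psi(\theta_i),
$$
a contradiction.

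*Case 2: $j=i-N$.* By minimality of $i$, we have $\|v_j\|\le3\delta$. Hence
$$\|z_j-Gz_j\|\le(1+b)\|v_j\|\le\min\{4\delta,1.02K\},$$
and (3.1) applies to $z_j$. Iterate (3.3) from $j$ to $i$ with $\bar z\in S$, and take the infimum over $\bar z$. This gives
$$
d_{ij}\le2.01\operatorname{dist}(z_j,S)+1.01^2N\varepsilon K\le(2.06\kappa+0.061N)K<NK/2,
$$
again a contradiction.

*Case 3: $j\ge1$ and $i-j<N$.* Put $\theta=\theta_i-\theta_j\ge1$. The three distances on the first line of the right side of (3.4) correspond to the arguments $\theta-a_{i-1}$, $\theta+a_{j-1}$ and $\theta-a_{i-1}+a_{j-1}$ of $\psi$. Their weighted mean is $\theta$, because
$$
-\alpha_ia_{i-1}+\alpha_ja_{j-1}+\sigma(a_{j-1}-a_{i-1})=0 .
$$
Bound $\psi$ at the last two arguments by its tangent at $\theta$. At the first argument use
$$
\psi(\theta-a_{i-1})\le\psi(\theta)-a_{i-1}\psi'(\theta)-a_{i-1}^2h(\theta)/2 .
$$
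Since $\alpha_ia_{i-1}^2\ge\omega$, it follows from (3.8) that
$$
\alpha_id_{i-1,j}+\alpha_jd_{i,j-1}+\sigma d_{i-1,j-1}\le K\vartheta^{-1}\big(\Sigma\psi(\theta)-\omega h(\theta)/2\big).
$$
Insert this in (3.4), and use $V\le2.02K$ and $K\theta/2\le d_{ij}=K\psi(\theta)\le KT$. We obtain
$$
\begin{aligned}
\frac{\omega h(\theta)}2&\le2T(\vartheta^{-1}-1)+2.02b+1.02T(1-\gamma)+17L\varepsilon^q\theta^{1-q}\\
&\le\frac{0.11\,\omega}{T}+\frac{17\,\omega\,\theta^{1-q}}{150\Lambda}<\frac{\omega}{8T}+\frac{\omega\,\theta^{1-q}}{8\Lambda}=\frac{\omega h(\theta)}2 .
\end{aligned}
$$
This contradiction proves (3.7).

Consequently $\|v_n\|\le3\delta\vartheta^{n+1}$ and $\|x_{n+1}-x_n\|\le3a\delta\vartheta^{n+1}/r$. Summation gives convergence and (3.6). By (3.1) and (i), $\operatorname{dist}(x_n,\Omega)\to0$, so the limit lies in $\Omega$. ∎

**Corollary 3.7.** *Let $A=I$, $F=0$ and $b=0$. Let $M$ be accretive, with $\Omega$ closed and $M^{-1}$ $(u,\infty)$-Lipschitz at $0$. There is $c>0$, depending only on $q$ and $L$, with the following property. For every $\rho>0$ and $\kappa=1+u/\rho$, each sequence of Algorithm 3.3 with*
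$$
1\le a_n\le1+c\,\phi_q(\kappa)
$$
*converges linearly to a zero of $M$, with factor $(1+1/(2450\kappa^2))^{-1}$.*

*Proof.* Lemma 3.2 gives $\gamma=\ell=\omega=1$. Moreover, $\Lambda\le T^{2-q}/(2-q)$ for $q<2$, and $\Lambda=1+\ln T$ for $q=2$. ∎

*Remark 3.8.* Take $q=2$, $A=I$ and $\gamma=r=1$ in [12, Theorem 3.7]. Its condition (3.22) becomes
$$
c_2(a-1)^2+a(2-a)\frac{c_2u^2}{u^2+\rho^2}<1 .
$$
This fails for every $a\in[1,2]$ once $\rho^2\le(c_2-1)u^2$. In $L^p$ with $p>2$, that means $\rho\le u\sqrt{p-2}$. Theorem 3.6 covers these steps, and it needs no strong accretivity of $F$, no contraction condition and no boundedness of the iterates. For large $\rho/u$, the condition of [12] can allow a larger $a$ than our numerical constants do.

We impose cocoercivity on pairs of points, as in [12, Lemma 3.2], whereas [12, Theorem 3.7] imposes it only relative to the solution. Lemma 3.2(b) derives our condition from properties of $M$ and $F$. The weaker condition would not suffice here: if the unit sphere contains a segment $[z,z']$, the map that fixes $0$ and exchanges $z$ and $z'$ satisfies it with $\gamma=1$.

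## 4. Sharpness of the Relaxation Bound

In this section $A=I$, $F=0$, $\rho=1$, $b=0$ and $a_n=a=1+s$, where $0<s\le1/2$.

**Theorem 4.1.** *In each of the following cases, Algorithm 3.3 has a nonconstant periodic orbit, although $\Omega=\{0\}$ and $M^{-1}$ is $(u,\infty)$-Lipschitz at $0$.*

(i) *For some $d$, there is such a Lipschitz continuous $m$-accretive mapping $M:\ell_\infty^d\to\ell_\infty^d$ with $u\le C_0/s$. The same holds in $\ell_p^d$ for all sufficiently large $p$.*

(ii) *For $1<q\le2$, there is such an accretive mapping, with finite graph, in a finite-dimensional space satisfying (2.3) with $c_q=12$. Here $u\le C_qs^{-q/(2-q)}$ if $q<2$, and $u\le\exp(C_0/s^2)$ if $q=2$.*

*The constant $C_0$ is absolute, and $C_q$ depends only on $q$.*

Thus convergence can fail when $a-1$ is a constant multiple of $\phi_q(\kappa)$.

Call a sequence or function *antiperiodic* if translation by a given integer $N$ changes its sign. For an antiperiodic sequence $y$, put
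$$
(Dy)_n=\sum_{l\ge0}(-s)^l(y_{n-l-1}-y_{n-l}).
$$
Then $w=Dy$ satisfies
$$
w_n=y_{n-1}-y_n-sw_{n-1},\qquad\sup\|w_n\|\le4\sup\|y_n\|. \tag{4.1}
$$
If $M$ is accretive and $0\ne w_n\in M(y_n)$ for all $n$, then $x_n=y_n+w_n$ satisfies $Gx_n=y_n$ and $x_{n+1}=x_n-aw_n$. So it is a nonconstant periodic orbit.

Below, a *pair* means $(i,j)$ with $1\le k:=i-j\le N$, taken modulo simultaneous translation by $2N$. Hilbert norms are written $|\cdot|$.

**Lemma 4.2.** *Let $P=300/s$ and $N\ge5P$. There are a Euclidean space $Z$, an antiperiodic sequence $\zeta_n\in Z$, and vectors $g_{ij}=-g_{i+N,j+N}$ of norm at most $1$ such that the seminorm $\nu=\max_{(i,j)}\langle g_{ij},\cdot\rangle$ satisfies, for every pair:*

(a) *$|\zeta_i-\zeta_j|^2\le8k\min\{k,P\}$ and $\frac12\min\{k,P\}\le\nu(\zeta_i-\zeta_j)\le2P$;*

(b) *$\langle g_{ij}-g_{i'j'},\zeta_i-\zeta_j\rangle\ge1/(3P)$ for every other pair $(i',j')$;*

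(c) *$\langle g_{ij},(D\zeta)_i-(D\zeta)_j\rangle\ge1/P$.*

*Proof.* Let $\chi$ be the antiperiodic function equal to $(1-|\theta|/P)_+$ on $[-N/2,N/2]$, and let $\Phi(\theta)=\int_0^\theta\chi$. Then $\Phi$ is odd and antiperiodic, is nondecreasing on $[0,N/2]$, and takes its maximum $P/2$ on $[P,N-P]$. Since $\chi$ is even and nonincreasing on $[0,N]$,
$$
|\Phi(\theta+k)-\Phi(\theta)|\le E(k):=2\Phi(k/2),\qquad\tfrac12\min\{k,P\}\le E(k)\le P .
$$
Let $e_i$ be the antiperiodic sequence that equals $1$ at $i$ and vanishes off $i+N\mathbb Z$. We regard $e_1,\dots,e_N$ as an orthonormal basis of $\mathbb R^N$.

For a pair $(i,j)$, put $c=(i+j)/2$ and $\hat e=(e_i-e_j)/|e_i-e_j|$, and define an antiperiodic sequence $\beta$ as follows:

- if $k\le N/2$, let $\beta=1/4$ on $[i+2-N,j-2]$ and $\beta=0$ on $[j-1,i+1]$;
- if $k>N/2$, let $\beta=-e_{i-2}/4$.

In both cases $\beta(i)=\beta(j)=0$. Moreover, $\beta(n)>\beta(n')$ implies $\Phi(n-c)\le\Phi(n'-c)$. In the first case this holds because $\Phi(n-c)\le-\Phi(k/2+2)$ where $\beta=1/4$, while $|\Phi(n-c)|\le\Phi(k/2+2)$ where $\beta=0$. In the second case it holds because $i-2-c\in[P,N-P]$. Put
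$$
\varphi_{ij}(n)=\Phi(n-c)+\beta(n)+\hat e(n)/P .
$$

We realize these sequences as inner products. Give the antiperiodic functions the inner product of $L^2(0,N)$, and let $\xi_\theta$ be the one equal to $P^{-1/2}\mathbf 1_{[\theta,\theta+P]}$ on $[\theta,\theta+N)$. Then $\langle\xi_\theta,\xi_{\theta'}\rangle=\chi(\theta-\theta')$. In $L^2(0,N)\oplus\mathbb R^N$, define the antiperiodic sequence $\zeta$ and the vectors $g_{ij}$ by
$$
\zeta_n-\zeta_{n-1}=2\Big(\int_{n-1}^n\xi_\theta\,d\theta,\ e_n\Big),\qquad g_{ij}=\tfrac12\big(\xi_c,\ \nabla(\beta+\hat e/P)\big),
$$
where $\nabla\varphi(n)=\varphi(n)-\varphi(n-1)$. Let $Z$ be their span. As $|\nabla\beta|=\sqrt2/4$, we have $|g_{ij}|\le1$. Also $\langle g_{ij},\zeta_n\rangle=\varphi_{ij}(n)$, since both sides are antiperiodic and have the same increments. The first bound in (a) follows from $\iint_{[j,i]^2}\chi(\theta-\theta')\,d\theta\,d\theta'\le k\min\{k,P\}$.

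Next, $\varphi_{ij}(i)-\varphi_{ij}(j)=E(k)+|e_i-e_j|/P$. For another pair $(i',j')$, the increments of its $\Phi$-term and $\beta$-term between $j$ and $i$ have opposite signs, and each has modulus at most $E(k)$. Distinct pairs give distinct vectors $e_i-e_j$, each of the form $\pm e_l\pm e_{l'}$ or $\pm2e_l$, so these vectors make angles of at least $\pi/4$. Therefore
$$
\varphi_{i'j'}(i)-\varphi_{i'j'}(j)\le E(k)+|e_i-e_j|/(\sqrt2P).
$$
Since $\sqrt2\le|e_i-e_j|\le2$, this proves (b) and the rest of (a).

For (c), we estimate the three contributions to $D\varphi_{ij}(i)-D\varphi_{ij}(j)$. The function $\chi$ is $1/P$-Lipschitz and $\chi(i-c)=\chi(j-c)$, so the $\Phi$-term contributes at most $2\sum_ls^l(l+1)/P\le8/P$ in modulus. The $\hat e$-term contributes at most $8/P$ by (4.1).

For the $\beta$-term, first let $k\le N/2$. By (4.1), $D\beta(j-1)=\frac14-s^3D\beta(j-4)\ge\frac18$, and
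$$
D\beta(i)-D\beta(j)=s\big(1-(-s)^k\big)D\beta(j-1)\ge s/16 .
$$
If $k>N/2$, summing the series gives $D\beta(i)=as/(4(1+(-s)^N))\ge s/4$. As $\beta=0$ on $[i-1,j+N]$,
$$
D\beta(i)-D\beta(j)=D\beta(i)+D\beta(j+N)=\big(1+(-s)^{N-k}\big)D\beta(i)\ge s/8 .
$$
Since $s/16>17/P$, (c) follows. ∎

*Proof of Theorem 4.1(i).* Take $N=\lceil5P\rceil$. Let $y_n\in\ell_\infty^d$ have the coordinates $\langle g_{ij},\zeta_n\rangle$, and let $w=Dy$. Then $\|w_n\|\le6$ by (a), and $w_n\neq0$ by (c) with $k=N$. Fix a sufficiently small $\tau\in(0,1)$, and put $y_n'=y_n-\tau w_n$ and $c=1-\tau/(4P^2)$. By Lemma 4.2,
$$
\|y_i'-y_j'\|\le\|y_i-y_j\|-\tau/P\le c\|y_i-y_j\|-\tau/(2P).
$$
With $k=N$ this gives $\|y_n'\|\le c\|y_n\|-\tau/(4P)$.

We use a variant of McShane's extension [17]. Let the $l$th coordinate of $\Psi(x)$ be the point nearest to $0$ in the nonempty interval
$$
\Big[\max_n\big(y'_{n,l}-c\|x-y_n\|\big),\ \min_n\big(y'_{n,l}+c\|x-y_n\|\big)\Big].
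$$
Then $\Psi$ is odd and $c$-Lipschitz, and $\Psi(y_n)=y_n'$. Hence $M=(I-\Psi)/\tau$ is Lipschitz and $m$-accretive, with $M(0)=0$ and $M(y_n)=w_n$.

It remains to prove the error bound. If $\Psi x=0$, then $\|Mx\|\ge\|x\|$. Otherwise $\|\Psi x\|\le\|y_n'\|-c\|x-y_n\|$ for some $n$. With $\Delta=\|y_n\|-\|x-y_n\|\le\|x\|$, we get
$$
\|x\|-\tau\|Mx\|\le\|\Psi x\|\le c\Delta-\tau/(4P).
$$
Thus $\|Mx\|\ge1/(4P)$ and $\Delta\ge\|x\|-\tau\|Mx\|$. Accretivity and (4.1) give
$$
\|y_{l+1}-x\|\le\|y_{l+1}+w_{l+1}-x-Mx\|\le\|y_l-x\|+6s+\|Mx\|.
$$
Sum this over $N$ steps, and use $y_{n+N}=-y_n$:
$$
2\Delta\le\|x+y_n\|-\|x-y_n\|\le N(6s+\|Mx\|)\le7201N\|Mx\|.
$$
Hence $\|x\|\le4000N\|Mx\|$. Finally, if $d^{1/p}<\min\{2,1/c\}$, then $\Psi$ is a contraction in $\ell_p^d$, and the error bound changes by a factor of at most $2$. ∎

*Proof of Theorem 4.1(ii).* **The space.** Give $\mathbb C^m\oplus Z$ the real Hilbert norm $|(\xi,\zeta)|^2=\frac1m\sum|\xi_l|^2+|\zeta|^2$. Put $\nu_1(\xi,\zeta)=\max\{\max_l|\xi_l|,|\zeta|\}$ and $\epsilon=1/(16P^2)$. For $U=(\xi,\zeta)$ define
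$$
\begin{gathered}
n_1(U)^2=\min_{U'}\big(|U-U'|^2+\nu_1(U')^2\big),\qquad n_2(\zeta)^q=\min_{\zeta'}\big(|\zeta-\zeta'|^q+\epsilon^{q-1}\nu(\zeta')^q\big),\\
\|U\|^q=n_1(U)^q+n_2(\zeta)^q .
\end{gathered}
$$
This is a norm, and $|U|/\sqrt3\le n_1(U)\le\|U\|\le2|U|$.

Keeping the minimizer fixed shows that $n_1(U+H)^2+n_1(U-H)^2\le2n_1(U)^2+2|H|^2$. By concavity, the same inequality holds with exponent $q$. The same argument gives it for $n_2$ with exponent $q$. Thus
$$
\|U+H\|^q+\|U-H\|^q\le2\|U\|^q+12\|H\|^q .
$$
So the norm is differentiable away from $0$, and (2.3) with $c_q=12$ follows from $\|U-H\|^q\ge\|U\|^q-q\langle H,J_qU\rangle$. In terms of the minimizers,
$$
J_q(U)=n_1(U)^{q-2}(U-U')+\big(0,|\zeta-\zeta'|^{q-2}(\zeta-\zeta')\big), \tag{4.2}
$$
and the optimality conditions are
$$
U-U'\in\nu_1(U')\,\partial\nu_1(U'),\qquad|\zeta-\zeta'|^{q-2}(\zeta-\zeta')\in(\epsilon\nu(\zeta'))^{q-1}\partial\nu(\zeta'). \tag{4.3}
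$$

**The orbit.** Let $p_1=1$, and let $p_{l+1}/p_l$ be the least odd integer that is at least $4m/l$. Then $p_m\le(6m)^{m-1}/(m-1)!\le(6e)^m$. Choose
$$
\begin{array}{lll}
m=1,&N=\lceil(10^5P^q)^{1/(2-q)}\rceil&\text{if }q<2,\\[2pt]
m=\lceil40000P^2\rceil,&N=\lceil5Pm^2p_m\rceil&\text{if }q=2 .
\end{array}
$$
In both cases $\lambda_l:=\pi p_l/N\le1/(Pm^2)$. Define
$$
y_n=\big((\lambda_l^{-1}e^{\mathrm i\lambda_ln})_{l\le m},\ \zeta_n/10\big),\qquad w=Dy .
$$
On the $l$th coordinate, $D$ is multiplication by $\mu_l=(e^{-\mathrm i\lambda_l}-1)/(1+se^{-\mathrm i\lambda_l})$, and
$$
\operatorname{Re}\mu_l=\frac{(1-s)(\cos\lambda_l-1)}{|1+se^{-\mathrm i\lambda_l}|^2}\ge-\frac{\lambda_l^2}2,\qquad|\mu_l|\ge\frac{2\lambda_l}5 .
$$
Fix a pair, and put $Y=y_i-y_j$ and $W=w_i-w_j$. We show that $\langle W,J_qY\rangle>0$ by estimating the two terms of (4.2).

**The second term.** By homogeneity, we may work at $\zeta=\zeta_i-\zeta_j$ and multiply the result by $10^{-q}$. Minimality gives $\nu(\zeta')\le\nu(\zeta)$, so (4.3) yields $|\zeta-\zeta'|\le\epsilon\nu(\zeta)\le1/(8P)$. By (a) and (b), $\nu(\zeta')\ge\frac14\min\{k,P\}$ and $\partial\nu(\zeta')=\{g_{ij}\}$. By (c), the second term contributes at least
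$$
\frac{10^{-q}}P\Big(\frac{\min\{k,P\}}{64P^2}\Big)^{q-1}\ge\frac{\min\{1,k/P\}}{6400P^q}. \tag{4.4}
$$

**The first term.** Let $Y'$ be the minimizer for $n_1(Y)$, and let $\tau=\nu_1(Y')$. Then $Y'$ is the Euclidean projection of $Y$ onto $\{\nu_1\le\tau\}$. The complex coordinates of $Y$ satisfy $|Y_l|=2\lambda_l^{-1}|\sin(\lambda_lk/2)|$. By (4.3), $\frac1m\sum(|Y_l|-\tau)_+\le\tau$.

Let $l_0\ge1$ be the largest index with $\lambda_{l_0}k\le\pi$. Since $|Y_l|\ge2k/\pi$ for $l\le l_0$,
$$
\tau\ge\frac1{2m}\sum_l|Y_l|\ge\frac{l_0k}{\pi m}.
$$
For $l\ge l_0+2$ we have $\lambda_l>2\pi m/(l_0k)$, and so $|Y_l|<\tau$.

By (a), the $Z$-component of $Y$ has norm at most $\pi^{-1}\sqrt{k\min\{k,P\}}$. This is at most $\tau$: the case $l_0=m$ is immediate, and $l_0<m$ forces $k>Pm^2$.

Hence $Y-Y'$ has nonzero components only for $l\le l_0+1$, and each is $Y_l$ times a number in $[0,1]$. It follows that
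$$
\langle W,Y-Y'\rangle\ge-B,\qquad B=\frac1{2m}\sum_{l\le\min\{l_0+1,m\}}\lambda_l^2|Y_l|^2 .
$$
Now $\lambda_l|Y_l|\le\min\{2,\lambda_lk\}$ and $\lambda_{l+1}\ge4\lambda_l$. The terms with $l\ge l_0$ sum to at most $8$, and the others to at most $\pi^2/15$. Therefore $B\le\min\{5/m,\lambda_m^2k^2/2\}$.

If $q=2$, this gives $B\le(5/m)\min\{1,k/P\}$, which is smaller than the right side of (4.4). If $q<2$, then $n_1(Y)\ge k/3$, and
$$
n_1(Y)^{q-2}B\le15k^q/N^2\le15N^{q-2}\min\{1,k/P\},
$$
which is again smaller than the right side of (4.4). Thus $\langle W,J_qY\rangle>0$ for every pair.

**Conclusion.** Taking $k=N$ gives $\langle w_n,J_qy_n\rangle>0$. Hence the mapping $M$ with graph $\{(0,0)\}\cup\{(y_n,w_n):n\in\mathbb Z\}$ is accretive. Finally, $\|y_n\|\le|y_n-y_{n-N}|\le2N$ and $\|w_n\|\ge1/5$. So we may take $u=10N$, which has the stated size. ∎

*Remark 4.3.* The orders of the rate and of the error tolerance in Theorem 3.6 are also optimal. On $\mathbb C$, take $Mx=\mathrm ix/u$. The exact iteration has factor $(1-a(2-a)/(1+u^2))^{1/2}$, as in [4]. With $a=1$ and $\tan\lambda=1/u$, the choice $y_n=e^{-\mathrm i\lambda}x_n$ satisfies (3.2) with $b=\sin(\lambda/2)\le1/(2u)$, and the iterates do not converge.

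*Remark 4.4.* Theorem 4.1 shows that Corollary 3.7 is sharp in order for accretive mappings, and for $m$-accretive mappings when $q=1$. For $q>1$ and a fixed smoothness constant, we do not know whether $m$-accretivity permits a larger order.

## References

[1] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM J. Control Optim.* 14 (1976), 877–898.

[2] J. Eckstein and D. P. Bertsekas, "On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators," *Math. Program.* 55 (1992), 293–318.

[3] D. Leventhal, "Metric subregularity and the proximal point method," *J. Math. Anal. Appl.* 360 (2009), 681–688.

[4] M. Tao and X. Yuan, "On the optimal linear convergence rate of a generalized proximal point algorithm," *J. Sci. Comput.* 74 (2018), 826–850.

[5] G. Gu and J. Yang, "On the optimal linear convergence factor of the relaxed proximal point algorithm for monotone inclusion problems," arXiv:1905.04537.

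[6] R. T. Marcavillaca and F. Roldán, "Inexact warped resolvent iterations," arXiv:2606.15426.

[7] B. K. Le, B. S. Mordukhovich, and M. A. Théra, "Convergence and stability analysis of a generalized proximal point algorithm and its inexact version," arXiv:2608.01584.

[8] R. E. Bruck and S. Reich, "Nonexpansive projections and resolvents of accretive operators in Banach spaces," *Houston J. Math.* 3 (1977), 459–470.

[9] A. Davydov, S. Jafarpour, A. V. Proskurnikov, and F. Bullo, "Non-Euclidean monotone operator theory and applications," arXiv:2303.11273.

[10] R. U. Verma, "A general framework for the over-relaxed A-proximal point algorithm and applications to inclusion problems," *Appl. Math. Lett.* 22 (2009), 698–703.

[11] H.-Y. Lan, Y. J. Cho, and R. U. Verma, "Nonlinear relaxed cocoercive variational inclusions involving (A,η)-accretive mappings in Banach spaces," *Comput. Math. Appl.* 51 (2006), 1529–1538.

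[12] X. B. Pan, H. G. Li, and A. J. Xu, "The over-relaxed A-proximal point algorithm for general nonlinear mixed set-valued inclusion framework," *Fixed Point Theory Appl.* 2011, Article ID 840978.

[13] M. G. Crandall and T. M. Liggett, "Generation of semi-groups of nonlinear transformations on general Banach spaces," *Amer. J. Math.* 93 (1971), 265–298.

[14] Y. Kobayashi, "Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups," *J. Math. Soc. Japan* 27 (1975), 640–665.

[15] R. Cominetti, J. A. Soto, and J. Vaisman, "On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis," *Israel J. Math.* 199 (2014), 757–772.

[16] H. K. Xu, "Inequalities in Banach spaces with applications," *Nonlinear Anal.* 16 (1991), 1127–1138.

[17] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.* 40 (1934), 837–842.
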